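# When Does the Baseline Drop Out? Library Size and Minimax Rates for Contextual Decision-Weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual decision-weight model of Hu and Ahn (2026), a binary output depends on a context-only baseline and on a weighted sum of decision factors. The baseline cancels when the solver ranks decisions. We ask when it also cancels from the cost of learning the weights.

The answer depends on the size of the decision library. Consider $N$ decisions, a known logging policy, and an $s$-Hölder baseline in $m$ dimensions with $s\le1$. Under a generic information condition, soft-segmented weights are locally learnable at the parametric rate if and only if $s\ge m/(2N)$. The familiar threshold $m/4$ is the case of two decisions. We find the exact minimax rate below the threshold, and its form depends on whether $N$ is even or odd.

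Under a margin condition, the minimax regret is the smaller of the minimax weight error and $n^{-2/3}$. We also show that a pooled or hard-segmented truth can be polynomially harder to learn than a soft truth with the same library and baseline class.

## 1 Introduction

A solver that maximizes a weighted sum of decision factors needs a weight vector for each context. Hu and Ahn (2026) propose OTSS, which learns this vector from logs under the model
$$
\Pr(Y=1\mid x,d)=\sigma\big(b(x)+w(x)^\top z(x,d)\big),\qquad w(x)=\sum_{k=1}^K\alpha_k(x)\beta_k ,
$$
where $\sigma$ is the logistic function. The baseline $b$ plays no role at decision time. Their $n^{-1}$ rate for the weights nevertheless requires a correct finite-dimensional model for it. This raises a question: *does the baseline also drop out of learning?*

In general it does not, even when decisions are randomized. Unresolved variation in $b$ flattens the logistic response and imitates a change in the weights (Gail et al., 1984). However, the same baseline acts on all $N$ decisions, so the imitation must succeed for all of them at once. We show that it typically requires the first $N$ moments of the unresolved variation. Fluctuations of size $\delta$ can then conceal a weight change of size only $\delta^N$. A Lipschitz baseline therefore costs nothing in rate exactly when there are at least half as many decisions as context coordinates.

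The closest work lies in three areas. In logistic partially linear models, the standard doubly robust moments are not protected by knowledge of the treatment law (Tchetgen Tchetgen et al., 2010; Tan, 2019). Honoré and Powell (2005) remove the baseline by comparing nearby records.

Second-order and close-pair methods lead to the threshold $m/4$ and the squared-error rate $n^{-8s/(m+4s)}$ (Robins et al., 2008; see also Escanciano and Terschuur, 2026). This rate is optimal for variance estimation with $s\le1$ (Shen et al., 2020; Aronow and Lopatto, 2026). Dobriban et al. (2026) combine close pairs with a second spatial scale to exploit $s>1$. We also use two scales, for a different purpose.

Higher-order orthogonal moments are developed by Mackey et al. (2018) and Bonhomme et al. (2024, 2026). In our model a nontrivial one-record moment can be orthogonal to order at most $N-1$. With the usual baseline error $n^{-s/(2s+m)}$, the rate requirement of Bonhomme et al. then reads $s>m/(2N-2)$. Our threshold is strictly lower, and we prove that it is optimal. To our knowledge, the threshold and rates for $N\ge3$ are new. Our contributions are as follows.

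- We construct an estimator that takes $N$th-order differences of the baseline odds using at most three records at a time.
- We prove matching upper and lower bounds on weight error for every $N$, with no logarithmic gap.
- We determine the minimax regret, and show when direct policy search overtakes weight estimation.
- We verify the conditions in Hu and Ahn's two-expert family, and show that pooled and hard truths can miss the benefit of a large library.

## 2 Problem Setup

### 2.1 Model and logged data

Contexts lie in $\mathcal X=[0,1]^m$, and the library is $\{1,\dots,N\}$ with $N\ge2$. The factors $z(x,d)\in\mathbb R^J$ are known. The weights and scores are
$$
w_\theta(x)=\sum_{k=1}^K\alpha_k(x;\phi)\beta_k,\qquad g_\theta(x,d)=w_\theta(x)^\top z(x,d),
$$
where $\theta=(\phi,\beta_1,\dots,\beta_K)\in\mathbb R^q$ collects the unknown gate and experts. We assume that $w$ and $z$ are infinitely differentiable in $(\theta,x)$. The solver's decision $d_\theta(x)$ is the smallest maximizer of $g_\theta(x,\cdot)$.

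**Logging assumptions.** We observe $n$ independent records $O_i=(X_i,D_i,Y_i)$. The context has an unknown density $f\le\bar f$, where $\bar f>1$ is fixed. The decision is drawn from a known policy $\pi(d\mid x)\ge\pi_0>0$. The output is Bernoulli with mean $\sigma(b(X)+g_\theta(X,D))$. Neither $f$ nor $\pi$ needs to be smooth.

### 2.2 Model class and criteria

Fix $s\in(0,1]$ and $H>0$, and let $[\cdot]_s$ be the Hölder seminorm. Like Hu and Ahn's result for a learned gate, our analysis is local. Fix a reference parameter $\theta_0$ and an $s$-Hölder reference baseline $b_0$. For a radius $\eta$ that does not shrink with $n$, put $\Theta=\{\theta:|\theta-\theta_0|\le\eta\}$ and
$$
\mathcal M_\eta=\{(\theta,b,f):\ \theta\in\Theta,\ \|b-b_0\|_\infty\le\eta,\ [b-b_0]_s\le H,\ f\le\bar f\}.
$$
A policy $\hat d$ has regret $\mathrm{Reg}(\hat d)=\int[g_\theta(x,d_\theta(x))-g_\theta(x,\hat d(x))]f(x)\,dx$. The minimax weight error and minimax regret are
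$$
\mathsf W_n=\inf_{\hat w}\sup_{\mathcal M_\eta}\mathbb E\int|\hat w-w_\theta|^2f,\qquad 
\mathsf R_n=\inf_{\hat d}\sup_{\mathcal M_\eta}\mathbb E\,\mathrm{Reg}(\hat d).
$$
The infima range over all procedures, including randomized ones. Constants $c,C$ may depend on all fixed quantities, but not on $n$ or on the member of $\mathcal M_\eta$.

Write $u_d=e^{g_\theta(x,d)}$ and $\Pi(t)=\prod_d(1+u_dt)$. When the scores at $x$ are distinct, define
$$
\Psi_\theta(x,t)=t\sum_{d=1}^N\frac{(1+u_dt)^{N-2}}{\prod_{e\ne d}(u_d-u_e)}\,\nabla_\theta g_\theta(x,d),\qquad \psi(x)=\Psi_{\theta_0}(x,e^{b_0(x)}).
$$

**Condition (I).** The scores $g_{\theta_0}(x,\cdot)$ are distinct for almost every $x$. For each $v\ne0$, we have $v^\top\psi(x)\ne0$ for almost every $x$.

This is an order-$N$ analogue of nonsingular Fisher information. For $N=2$, $\psi(x)$ is a multiple of the gradient of the score difference.

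## 3 Odds Differencing

### 3.1 One record estimates any polynomial of degree $N$ in the baseline odds

Logit probabilities are rational functions of the baseline odds $t=e^b$, a fact also used in panel identification (Dobronyi et al., 2021). For a polynomial $P$ of degree at most $N$ and a context with distinct scores, set
$$
U_\theta[P](x,d,y)=P(0)+\frac{a_d[P]\,y}{\pi(d\mid x)},\qquad a_d[P]=-\frac{u_d^{N-1}P(-1/u_d)}{\prod_{e\ne d}(u_d-u_e)}.
$$

**Lemma 1 (Odds moments).** Under $(\theta,b)$, with $t=e^{b(x)}$,
$$
\mathbb E\big[U_\theta[P]\mid X=x\big]=\frac{P(t)}{\Pi(t)},\qquad 
\mathbb E\big[\nabla_\theta U_\theta[(t-\cdot)^N]\mid X=x\big]=\Psi_\theta(x,t).
$$

Let $N_*=2\lfloor N/2\rfloor$. Expand
$$
G(t_1,t_2,t_3)=(t_2-t_1)^{N_*}(t_3-t_1)^{N-N_*}=\sum_{i,j,k}G_{ijk}\,t_1^it_2^jt_3^k,
$$
and define
$$
W_\theta(O_1,O_2,O_3)=\sum_{i,j,k}G_{ijk}\,U_\theta[t^i](O_1)\,U_\theta[t^j](O_2)\,U_\theta[t^k](O_3).
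$$
At the true parameter, the conditional mean of $W_\theta$ contains $N$ differences of baseline odds. It is therefore very small when the contexts are close.

Parity enters through the signal. In $(t_2-t_1)^N$, the two records' contributions to the derivative in $\theta$ add when $N$ is even and cancel when $N$ is odd. The odd case needs a third record, and close triples are much rarer than close pairs.

### 3.2 Training and deployment

Define
$$
S=\{x:\min_{d\ne e}|g_{\theta_0}(x,d)-g_{\theta_0}(x,e)|>\kappa\},\qquad S_v=\{x\in S:|v^\top\psi(x)|\ge\kappa\}.
$$
Fix $\kappa>0$ so small that, with $|\cdot|$ denoting volume,
$$
|S|>1/\bar f,\qquad |\mathcal X\setminus S_v|\le 1/(2\bar f)\quad\text{for all unit }v. \tag{1}
$$
Appendix A.1 shows that (I) permits this choice. Set
$$
L=\lceil n^{1/m}\rceil^{-1},\qquad \rho=\Big\lceil n^{\frac{(m-2Ns)_+}{m(m+2N_*s)}}\Big\rceil^{-1}.
$$
Partition $\mathcal X$ into cubes $Q$ of side $L$, and partition each $Q$ into fine cubes of side $\rho L$. Choose $x_Q\in Q\cap S$ whenever this set is nonempty.

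Draw $n'\sim\mathrm{Poisson}(n/2)$ and use the first $n'$ records, returning $\theta_0$ if $n'>n$. Call $Q$ *active* if exactly three contexts fall in $Q\cap S$ and the first two share a fine cube. Let $O_Q$ be the corresponding triple of records. The estimator is
$$
\hat\theta\in\arg\min_{\vartheta\in\Theta}|Z_n(\vartheta)|,\qquad 
Z_n(\vartheta)=\frac1{n\rho^m}\sum_{Q\text{ active}}\psi(x_Q)\,W_\vartheta(O_Q).
$$
The solver receives $w_{\hat\theta}$. Neither $b$ nor $f$ is estimated.

## 4 Theory

Theorem 1 gives the weight rate, and Proposition 1 shows that its condition is generic. Proposition 2 treats pooled and hard truths. Theorem 2 gives the regret rate. All proofs are in Appendix A.

### 4.1 The baseline drops out exactly when $s\ge m/(2N)$

**Theorem 1 (Minimax weight error).** Assume (I). For every sufficiently small fixed $\eta>0$, we have $\mathsf W_n\asymp\varepsilon_n^2$, where
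$$
\varepsilon_n^2=
\begin{cases}
n^{-1}, & s\ge m/(2N),\\[2pt]
n^{-4Ns/(m+2Ns)}, & s<m/(2N),\ N\text{ even},\\[2pt]
n^{-(4N-2)s/(m+2(N-1)s)}, & s<m/(2N),\ N\text{ odd}.
\end{cases}
$$
Odds differencing attains this rate, and $\sup_{\mathcal M_\eta}\mathbb E|\hat\theta-\theta|^2\le C\varepsilon_n^2$. The lower bound holds even if $f$ is revealed to the learner.

The rate balances the number of active cubes against the differencing bias. Direct substitution gives
$$
(n\rho^m)^{-1}\asymp\varepsilon_n^2,\qquad L^{Ns}\rho^{N_*s}\le C\varepsilon_n. \tag{2}
$$
When $s\le m/(2N)$, the second relation holds with $\asymp$.

**Proposition 1 (Condition (I) is generic).** Suppose $w$ and $z$ are real-analytic and the reference scores are distinct at some context. Suppose no $v\ne0$ makes $v^\top\nabla_\theta g_{\theta_0}(x,d)$ independent of $d$ at every $x$. Then, for each $k\ge q$, (I) holds for Lebesgue-almost every polynomial $b_0$ of degree at most $k$.

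The hypothesis on $v$ is the ordinary requirement that a change in the weights can be distinguished from a change in the baseline.

### 4.2 Pooled and hard truths can miss this benefit

**Proposition 2 (Lower bound for hard truth).** Let $N=J+1$, and let $z(x,d)=z_d$ be affinely independent. Suppose $w=\beta_k$ on cell $k$ of a known partition into $K\ge1$ Jordan-measurable cells of positive volume. Let $\theta=(\beta_1,\dots,\beta_K)$, let the reference have $\beta_1\ne0$, and let $b_0$ be constant. If $s<m/4$, then for every $\eta>0$,
$$
\mathsf W_n\ge c\,n^{-8s/(m+4s)}.
$$

Within a hard cell, $\psi$ is constant, so the order-$N$ moment supplies one equation for $J$ unknowns. A soft gate moves the scores continuously and supplies a continuum of equations.

### 4.3 Regret stops deteriorating at $n^{-2/3}$

Let $\gamma_\theta(x)$ be the gap between the two largest scores.

**Condition (M).**

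1. For $\theta$ near $\theta_0$ and all $r>0$, $|\{x:\gamma_\theta(x)\le r\}|\le Cr$.
2. The sets $\{x:d_\theta(x)=d\}$, for $\theta$ near $\theta_0$, form a VC class.
3. At some interior context, exactly two decisions are optimal under $\theta_0$. Their score difference has nonzero gradients there in both $x$ and $\theta$.

Part 1 gives Hu and Ahn's margin condition with exponent one. Part 3 ensures that there is a decision boundary to learn.

**Theorem 2 (Minimax regret).** Assume (I) and (M). For every sufficiently small fixed $\eta>0$,
$$
\mathsf R_n\asymp\min\{\varepsilon_n^2,\ n^{-2/3}\}.
$$

**A. Smoother baselines.** If $s\ge m/(3N+N_*)$, the policy $d_{\hat\theta}$ attains the rate.

**B. Rougher baselines.** If $s\le m/(3N+N_*)$, the rate is attained by $d_{\tilde\theta}$, where
$$
\tilde\theta\in\arg\max_{\vartheta\in\Theta}\ \sum_{i=1}^n\frac{Y_i\,\mathbf 1\{D_i=d_\vartheta(X_i)\}}{\pi(D_i\mid X_i)}.
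$$

The rule in B is empirical welfare maximization, whose $n^{-2/3}$ upper rate is familiar (Kitagawa and Tetenov, 2018). Theorem 2 identifies exactly when the logistic model allows a faster rate, and how much faster.

## 5 The Two-Expert Benchmark

Consider Hu and Ahn's overlap family with fixed factors $z(x,d)=z_d$:
$$
w_\theta(x)=\lambda(x)\beta_1+(1-\lambda(x))\beta_2,\qquad \lambda(x)=\sigma(\phi_0+\phi^\top x).
$$
The scores are the lines $A_d+\lambda B_d$, where $A_d=\beta_2^\top z_d$ and $B_d=(\beta_1-\beta_2)^\top z_d$.

**Proposition 3 (Benchmark verification).** Suppose the $z_d$ affinely span $\mathbb R^J$. At the reference, suppose that $\phi\ne0$, that the slopes $B_d$ are distinct, and that different pairs of lines cross at different values of $\lambda\in\mathbb R$. Then (I) holds for every constant $b_0$. If no single decision is optimal throughout $\mathcal X$, then (M) also holds.

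For a Lipschitz baseline and twelve context coordinates, the theorems give the following rates.

| Library size $N$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Weight error | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-4/5}$ | $n^{-9/10}$ | $n^{-1}$ |
| Regret | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-9/10}$ | $n^{-1}$ |

With $J=5$ and $N=6$, the soft truth has weight error $n^{-1}$. By Proposition 2, a pooled truth with the same library and baseline class has error at least $cn^{-1/2}$, although it has fewer parameters.

In this family, each policy $d_\vartheta$ is constant on at most $N$ parallel slabs. Thus, in regime B of Theorem 2, a hard segmentation with at most $N$ cells, trained on logged value, is minimax optimal for regret.

## Appendix A. Proofs and scope clarifications

Throughout, $n$ is sufficiently large.

### A.1 Weight upper bound proof

**Proof of Lemma 1.** Put $p_d=u_dt/(1+u_dt)$. Then
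$$
P(t)/\Pi(t)=P(0)+\sum_da_d[P]\,p_d .
$$
Indeed, both sides have the same residues at the points $-1/u_d$, are bounded at infinity, and agree at zero. This proves the first claim.

Differentiate the identity in $\theta$, holding $P$ and $t$ fixed. If $P(t)=0$, the left side has zero derivative, so
$$
\sum_dp_d\nabla a_d[P]=-\sum_da_d[P]\,p_d(1-p_d)\nabla g_\theta(x,d).
$$
For $P=(t-\cdot)^N$, we have $P(-1/u_d)=u_d^{-N}(1+u_dt)^N$. Substituting this and $p_d(1-p_d)=u_dt/(1+u_dt)^2$ gives $\Psi_\theta(x,t)$. ∎

**Choice of $\kappa$.** Suppose $\kappa\to0$ along a sequence while the unit vectors $v$ converge. By (I), the indicator of $\mathcal X\setminus S_v$ tends to zero almost everywhere. Dominated convergence and compactness of the sphere therefore give (1) for small $\kappa$. In particular, $\Pr(X\in S_v)\ge1/2$ for every admissible $f$.

Take $\eta$ small enough that the scores on the closure of $S$ are $\kappa/2$-separated throughout $\Theta$. Then $W_\vartheta$ and each of its $\vartheta$-derivatives are bounded. The event $n'>n$ has exponentially small probability, so we may analyze an untruncated Poisson sample. Different cubes are then independent. Let $\theta$ be the true parameter and put $Z=\mathbb EZ_n$.

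**Active cubes.** For a coarse or fine cube $Q$, let $\mu_Q=\frac n2\int_{Q\cap S}f$. A coarse cube is active with probability $\frac16e^{-\mu_Q}\mu_Q\sum_{Q'}\mu_{Q'}^2$, where the sum runs over its fine cubes. We have $\mu_Q\le\bar f$ and $\mu_{Q'}\le\bar f\rho^m$. Together with Cauchy–Schwarz, this gives
$$
c\rho^m\mu_Q^3\le\Pr(Q\text{ active})\le C\rho^m. \tag{3}
$$

**Variance.** There are at most $2^mn$ coarse cubes. By (2) and (3), each derivative of $Z_n$ of order at most $q$ has variance at most $C\varepsilon_n^2$. The Sobolev embedding $W^{q,2}(\Theta)\subset C(\Theta)$ yields
$$
\mathbb E\sup_\Theta|Z_n-Z|^2\le C\varepsilon_n^2. \tag{4}
$$

**Bias.** Given three contexts $x_i$, Lemma 1 shows that $W_\theta$ has mean $G(t_1,t_2,t_3)/(\Pi_1\Pi_2\Pi_3)$. Here $t_i=e^{b(x_i)}$, and $\Pi_i\ge1$ is $\Pi(t_i)$ computed at $x_i$. In an active cube, $|t_2-t_1|\le C(\rho L)^s$ and $|t_3-t_1|\le CL^s$. Hence
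$$
|Z(\theta)|\le CL^{Ns}\rho^{N_*s}\le C\varepsilon_n. \tag{5}
$$

**Signal.** The conditional mean of $\nabla W_\vartheta$ is a continuous function of $\vartheta$, $\theta$, the $x_i$ and the values $b(x_i)$, on a compact set. Evaluate it at $\vartheta=\theta=\theta_0$, $x_i=x_Q$ and $b(x_i)=b_0(x_Q)=\log t$.

The product rule gives one term for each of the polynomials $G(\cdot,t,t)$, $G(t,\cdot,t)$ and $G(t,t,\cdot)$. The first is $(t-\cdot)^N$. The second is the same for even $N$ and zero for odd $N$. The third is zero. By Lemma 1, the value is $\psi(x_Q)/\Pi(t)^2$ multiplied by 2 or by 1.

Uniform continuity and (3) now give, for all unit $v$ and $\vartheta\in\Theta$,
$$
v^\top\nabla Z(\vartheta)v\ge\frac cn\sum_Q\mu_Q^3\,(v^\top\psi(x_Q))^2-o(1),
$$
where $o(1)$ tends to zero uniformly as $\eta,L\to0$.

Every cube meeting $S_v$ has $|v^\top\psi(x_Q)|\ge\kappa/2$. The masses $\mu_Q$ of these cubes sum to at least $n/4$, so Jensen's inequality gives $\sum\mu_Q^3\ge cn$ over them. Thus $v^\top\nabla Z\,v\ge c$ on $\Theta$ when $\eta$ is small.

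Integrating along the segment from $\theta$ to $\hat\theta$, and using $|Z_n(\hat\theta)|\le|Z_n(\theta)|$, we obtain
$$
c|\hat\theta-\theta|\le|Z(\hat\theta)-Z(\theta)|\le2\sup_\Theta|Z_n-Z|+2|Z(\theta)|.
$$
By (4) and (5), $\mathbb E|\hat\theta-\theta|^2\le C\varepsilon_n^2$. Since $w_\theta$ is Lipschitz in $\theta$, the upper bound in Theorem 1 follows. ∎

### A.2 A localizing kernel

Let $\|\zeta\|=\|\zeta\|_\infty+[\zeta]_s$ on $\mathcal X$. This norm is submultiplicative. Say that a function $T$ on $\mathcal X^j$ has *cost* at most $A$ if it is an integral of products $\zeta_1(x_1)\cdots\zeta_j(x_j)$, with $\|\zeta_i\|\le1$, against a signed measure of total variation at most $A$.

Given a partition of $[j]$ into $k$ blocks, the corresponding *collapse* of $T$ is the function on $\mathcal X^k$ obtained by equating the variables within each block.

**Lemma 2 (Localization).** For each fixed $j\ge1$ and all small $\rho$, there is a function $T_j$ on $\mathcal X^j$ such that:

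1. $T_j(x,\dots,x)=1$;
2. every collapse with at least two blocks has $L^2$ norm at most $C\rho^{m/2}$;
3. $T_j$ has cost at most $C\rho^{-2\lfloor j/2\rfloor s}$.

For odd $j$, part 3 saves a factor $\rho^{-s}$ over the obvious construction. This saving produces the odd-$N$ exponent.

**Proof.** Use sup-norm distances. Fix a smooth even function $\chi:\mathbb R^m\to[0,1]$ that equals 1 for $|u|\le1/2$ and 0 for $|u|\ge1$. For $I\subset[j]$, put
$$
\Phi_r^I=\prod_{i<i'\text{ in }I}\chi\big((x_i-x_{i'})/r\big).
$$

We use one rule to bound costs. Consider a product of boundedly many factors $\chi((x_i-x_{i'})/r)$ with scales $r\le2$. Let $r_{(i)}$ be the smallest scale involving $x_i$, or 1 if there is none. Then the product has cost at most $C\prod_ir_{(i)}^{-s}$. To see this, apply Fourier inversion to each factor. Then use $\|e^{\mathrm i\omega^\top x}\|\le C(1+|\omega|^s)$ and the rapid decay of $\hat\chi$, and separate real and imaginary parts.

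We can therefore take $T_1=1$, and $T_j=\Phi_\rho^{[j]}$ for even $j$.

**Construction for odd $j\ge3$.** Let $R_l=2^{1-l}$ for $l\ge0$, and let $R=R_{l_*}$ be the first of these that is at most $\sqrt\rho$. Put $\chi_r(u)=\chi(u/r)^{j-1}$. For $1\le l\le l_*$, define
$$
e_l=\chi_{R_{l-1}}-\chi_{R_l},\qquad r_l=\rho R_l^{-3/4}.
$$
Then $\sum_le_l=1-\chi_R$ on $[-1,1]^m$, and $e_l(u)=0$ unless $R_l/2<|u|<2R_l$. For small $\rho$, we have $\rho\le r_l\le2\rho^{5/8}\le R/2$.

For $o\in[j]$, let $I_o=[j]\setminus\{o\}$ and choose $o'\in I_o$. Set
$$
V_o=\Phi_\rho^{I_o}-\sum_{l=1}^{l_*}\Phi_{r_l}^{I_o}\,e_l(x_{o'}-x_o),
$$
$$
T_j=\Phi_R^{[j]}\Big(1+\frac12\sum_{1\le|I|\le j-2}(-1)^{|I|}\Phi_\rho^I\Big)+\frac12\sum_{o=1}^jV_o .
$$
Call the terms indexed by $l$ *corrections*. They vanish whenever $x_o=x_i$ for some $i\in I_o$, because $\Phi_{r_l}^{I_o}\ne0$ then forces $|x_{o'}-x_o|<r_l\le R_l/2$.

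**Diagonal.** Here $T_j=1+\frac12\sum_{1\le|I|\le j-1}(-1)^{|I|}$. Complementary sets have opposite parity, so this equals 1.

**Two blocks.** Let the blocks sit at $x$ and $x'$, and first suppose $|x-x'|\ge\rho$. Then $\Phi_\rho^I$ is the indicator that $I$ lies within one block. Moreover, $V_o=\Phi_R^{[j]}\Phi_\rho^{I_o}$. Indeed, both sides equal $\chi_R(x-x')$ if $\{o\}$ is a block, and both vanish otherwise.

The signs $(-1)^{|I|}$ sum to $-1$ over the nonempty subsets of each block. Thus $T_j=\Phi_R^{[j]}(1-\frac12-\frac12)=0$. On the remaining set $|x-x'|<\rho$, the corrections vanish and $T_j$ is bounded. That set has volume at most $C\rho^m$.

**At least three blocks.** The support of $\Phi_R^{[j]}$ has volume at most $CR^{2m}\le C\rho^m$. Each $I_o$ meets at least two blocks, so the support of $\Phi_\rho^{I_o}$ has volume at most $C\rho^m$. The $l$th correction vanishes unless $\{o\}$ is a block. In that case its support has volume at most $C(r_lR_l)^m=C\rho^mR_l^{m/4}$. Summing the square roots of these bounds proves part 2.

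**Cost.** For $0\le|I|\le j-2$, the cost of $\Phi_R^{[j]}\Phi_\rho^I$ is at most
$$
C\rho^{-|I|s}R^{-(j-|I|)s}\le C\rho^{-(j+|I|)s/2}\le C\rho^{-(j-1)s}.
$$
The cost of $\Phi_\rho^{I_o}$ is at most $C\rho^{-(j-1)s}$. Since $j\ge3$, the $l$th correction costs at most
$$
Cr_l^{-(j-1)s}R_l^{-s}\le C\rho^{-(j-1)s}R_l^{s/2}.
$$
Summing this geometric series proves part 3. ∎

### A.3 Weight lower bound proof

We use Le Cam's method with two mixtures. Give the learner a $\mathrm{Poisson}(2n)$ number of records. This number is at least $n$ with probability $1-o(1)$, so a total-variation bound transfers to the original experiment with an $o(1)$ loss.

**Design.** Following Shen et al. (2020), we use a density with gaps. Fix $\omega\in(0,1)$ with $\omega^m|S|>1/\bar f$. For each coarse cube contained in $S$, call the concentric cube of side $\omega L$ its *core*. Since $S$ is relatively open, the uniform density on the union of the cores is at most $\bar f$ for large $n$.

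Identify each core with $\mathcal X$ by rescaling. On each core, let
$$
b=b_0+\delta\xi,\qquad \xi\in\mathbb B=\{\|\xi\|\le1\},\qquad \delta=c_\delta L^s,
$$
with a separate $\xi$ for each core. The cores are $(1-\omega)L$-separated. For a small fixed $c_\delta$, the function $b-b_0$ therefore has Hölder constant at most $H$ on their union. McShane extension, followed by truncation at $\pm\delta$, gives an admissible baseline on $\mathcal X$.

**Lemma 3 (One core).** Suppose a core contains a Poisson number of records, with mean at most $2\bar f$ and uniform contexts. There is $c_*>0$ such that the following holds for every unit $v$ and $0<h\le c_*\varepsilon_n$. There are finitely supported priors on $\mathbb B$, one under $\theta_0$ and one under $\theta_0+hv$, for which the two laws of the core's records have squared Hellinger distance at most $Ch^2\rho^m$.

We obtain the priors by convex duality, in the spirit of Polyanskiy and Wu (2019).

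**Proof.** If $s\ge m/(2N)$, then $\rho=1$ and we take $\xi=0$ under both hypotheses. Assume from now on that $s<m/(2N)$, so that $\rho\to0$.

Let $M$ be the number of records. Take as reference the law in which the outputs are replaced by fair coins. The likelihood under $(\theta_0+\tau v,\xi)$ is
$$
\Lambda_{\tau,\xi}=\prod_{i=1}^M2\sigma\big((2y_i-1)\ell_i\big),\qquad 
\ell_i=b_0(x_i)+\delta\xi(x_i)+g_{\theta_0+\tau v}(x_i,d_i).
$$
Each factor is at least some constant $c_0>0$. Define a Hilbert norm by $\|A\|_*^2=\mathbb E_{\rm ref}[c_0^{-M}A^2]$. The distance between two mixtures of likelihoods in this norm bounds their Hellinger distance.

Write $\partial_i=\partial/\partial\ell_i$. Derivatives of $\Lambda$ of any fixed order in the $\ell_i$ are bounded by $C2^M$. Every function of the form $M^kC^M$ has bounded norm, because $M$ is Poisson with bounded mean.

**Step 1: a weight change equals a combination of baseline derivatives.** We have $\sigma^{(j)}=\sigma'\cdot P_j(\sigma)$ for a polynomial $P_j$ of degree exactly $j-1$. At each context in the core, the $N$ logits $\ell(x,d)$ are bounded and uniformly separated. Polynomial interpolation therefore gives coefficients $c_j(x)$, depending on $\tau$ and $\xi$, such that
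$$
\partial_\tau g_{\theta_0+\tau v}(x,d)\,\sigma'(\ell(x,d))=\sum_{j=1}^Nc_j(x)\,\sigma^{(j)}(\ell(x,d))\quad\text{for all }d .
$$
These coefficients are smooth functions of the logits and score derivatives, so $\|c_j\|\le C$. It follows that $\partial_\tau\Lambda=\sum_j\sum_ic_j(x_i)\partial_i^j\Lambda$.

Insert the kernels of Lemma 2:
$$
\partial_\tau\Lambda=\sum_{j=1}^N\ \sum_{i_1,\dots,i_j\le M}c_j(x_{i_1})\,T_j(x_{i_1},\dots,x_{i_j})\,\partial_{i_1}\cdots\partial_{i_j}\Lambda\ -\ \mathcal E. \tag{6}
$$
Here $\mathcal E$ consists of the terms whose indices are not all equal. Given $M$, there are at most $NM^N$ such terms. By part 2 of Lemma 2, each has conditional $L^2$ norm at most $C2^M\rho^{m/2}$. Thus $\|\mathcal E\|_*\le C\rho^{m/2}$.

**Step 2: oscillation controls baseline derivatives.** Fix $\Upsilon$ with $\|\Upsilon\|_*\le1$. Put
$$
F_\tau(\xi)=\langle\Upsilon,\Lambda_{\tau,\xi}\rangle_*,\qquad \operatorname{osc}F_\tau=\sup_{\mathbb B}F_\tau-\inf_{\mathbb B}F_\tau .
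$$
Fix an integer $k\ge N$, independent of $n$, with $\delta^{k+1}\le1/n$. For $1\le j\le N$ and $\xi,\zeta_1,\dots,\zeta_j\in\mathbb B$, consider
$$
(a_0,\dots,a_j)\mapsto F_\tau\Big(a_0\xi+\sum_ia_i\zeta_i\Big)-F_\tau(0)
$$
on the $\ell^1$ unit ball. This function is bounded by $\operatorname{osc}F_\tau$, and its derivatives of order $k+1$ are $O(\delta^{k+1})$.

Its degree-$k$ Taylor polynomial at zero is therefore bounded on the ball by $\operatorname{osc}F_\tau+C/n$. By equivalence of norms in finite dimension, its coefficients obey the same bound up to a constant. Differentiating at $(1,0,\dots,0)$ gives
$$
\big|D^jF_\tau(\xi)[\zeta_1,\dots,\zeta_j]\big|\le C(\operatorname{osc}F_\tau+1/n). \tag{7}
$$
By the chain rule, this derivative equals
$$
\delta^j\Big\langle\Upsilon,\sum_{i_1,\dots,i_j}\zeta_1(x_{i_1})\cdots\zeta_j(x_{i_j})\,\partial_{i_1}\cdots\partial_{i_j}\Lambda\Big\rangle_* .
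$$

The kernel $c_j(x_1)T_j$ has cost at most $C\rho^{-N_*s}$. Integrate (7) over its representation and use (6). Since $\delta^N\rho^{N_*s}\asymp\varepsilon_n$ and $(n\varepsilon_n)^{-1}\le C\rho^{m/2}$, we obtain
$$
|\partial_\tau F_\tau(\xi)|\le C_1\varepsilon_n^{-1}\operatorname{osc}F_\tau+C_1\rho^{m/2}\qquad\text{for all }\xi\in\mathbb B. \tag{8}
$$

**Step 3: duality.** Let $\Delta=\sup_{\tau\le h,\,\xi\in\mathbb B}|F_\tau(\xi)-F_0(\xi)|$, and take $c_*=1/(4C_1)$. Since $\operatorname{osc}F_\tau\le\operatorname{osc}F_0+2\Delta$, integrating (8) gives
$$
\Delta\le\tfrac14(\operatorname{osc}F_0+2\Delta)+C_1h\rho^{m/2}.
$$
Hence $\Delta\le\frac12\operatorname{osc}F_0+2C_1h\rho^{m/2}$, and
$$
\inf_{\mathbb B}F_h-\sup_{\mathbb B}F_0\le\Delta-\operatorname{osc}F_0\le2C_1h\rho^{m/2}.
$$
The supremum of the left side over $\Upsilon$ is the distance between the convex hulls of $\{\Lambda_{h,\xi}\}_{\xi\in\mathbb B}$ and $\{\Lambda_{0,\xi}\}_{\xi\in\mathbb B}$. Some pair of finite mixtures is therefore within $3C_1h\rho^{m/2}$. ∎

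**Completion of Theorem 1.** Use these priors independently across cores. Squared Hellinger distance is subadditive over products, so the total is at most $Cnh^2\rho^m\le Ch^2/\varepsilon_n^2$. For $h=c\varepsilon_n$ with $c$ small, the total variation distance is at most $1/4$.

On $S_v$, we have $\kappa\le|v^\top\psi(x)|\le C|\partial_vw_{\theta_0}(x)|$. Since $S_v$ has probability at least $1/2$,
$$
\int|w_{\theta_0+hv}-w_{\theta_0}|^2f\ge ch^2 .
$$
Le Cam's inequality gives $\mathsf W_n\ge c\varepsilon_n^2$. Both hypotheses use the same $f$, so revealing it does not help. ∎

### A.4 Regret proof

**Plug-in upper bound.** We use the margin-local argument of Hu and Ahn. All score errors are at most $r=C|\hat\theta-\theta|$. The pointwise regret is therefore at most $2r\,\mathbf 1\{\gamma_\theta\le2r\}$. By (M) and Theorem 1, $\mathbb E\,\mathrm{Reg}(d_{\hat\theta})\le C\varepsilon_n^2$.

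**Policy-search upper bound.** We use two standard facts about a class $\mathcal F$ with a bounded envelope $F$.

First, suppose $\mathcal F$ has polynomial uniform covering numbers, and $\sup_{g\in\mathcal F}Pg^2\le\varsigma^2\le PF^2$. Then
$$
\mathbb E\|P_n-P\|_{\mathcal F}\le C\big(\varsigma\sqrt{l/n}+l/n\big),\qquad l=\log(C\|F\|_{L^2(P)}/\varsigma)
$$
(Chernozhukov et al., 2014, Corollary 5.1). Second,
$$
\operatorname{Var}\|P_n-P\|_{\mathcal F}\le C\big(\mathbb E\|P_n-P\|_{\mathcal F}+\sup_{g\in\mathcal F}Pg^2\big)/n
$$
(Boucheron et al., 2013, Chapter 11).

Let $V_\vartheta(x,d,y)=y\,\mathbf 1\{d=d_\vartheta(x)\}/\pi(d\mid x)$. The logits are bounded, so $P(V_\theta-V_\vartheta)\ge c\,\mathrm{Reg}(d_\vartheta)$. For $n^{-1/3}\le r\le C$, put
$$
\Xi(r)=\sup_{\mathrm{Reg}(d_\vartheta)\le r^2}|(P_n-P)(V_\vartheta-V_\theta)|.
$$
Split $\mathcal X$ into $E_0=\{\gamma_\theta\le r\}$ and $E_j=\{2^{j-1}r<\gamma_\theta\le2^jr\}$. There are $O(\log n)$ nonempty shells, and $P(E_j)\le C2^jr$. A policy with regret at most $r^2$ disagrees with $d_\theta$ on a subset of $E_j$ of probability at most $C2^{-j}r$.

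Apply the first fact on $E_j$, with $\varsigma^2=C2^{-j}r$ and $F=\pi_0^{-1}\mathbf 1_{E_j}+\varsigma$. The VC assumption supplies the covering bound. This gives
$$
\mathbb E\,\Xi(r)\le C\sum_j\Big(\sqrt{(j+1)2^{-j}r/n}+(j+1)/n\Big)\le C\sqrt{r/n}.
$$
The total disagreement probability is at most $Cr$, so the second fact gives $\mathbb E\,\Xi(r)^2\le Cr/n$.

If $r^2/4<\mathrm{Reg}(d_{\tilde\theta})\le r^2$, then $\Xi(r)\ge cr^2$ by the definition of $\tilde\theta$. This event has probability at most $C/(nr^3)$. Summing over $r=2^kn^{-1/3}$ yields
$$
\mathbb E\,\mathrm{Reg}(d_{\tilde\theta})\le n^{-2/3}\Big(1+C\sum_{k\ge1}4^k8^{-k}\Big)\le Cn^{-2/3}.
$$

**Lower bound.** Let decisions 1 and 2 tie at the context $x_0$ given by (M), and put $\Gamma_\theta=g_\theta(\cdot,1)-g_\theta(\cdot,2)$. Choose a unit $v$ with $v^\top\nabla_\theta\Gamma_{\theta_0}(x_0)=4a>0$.

Take a small ball around $x_0$ at positive distance from $S$. For small $h$, we have $\Gamma_{\theta_0+hv}\ge\Gamma_{\theta_0}+3ah$ on this ball, and all other decisions are suboptimal there by a constant. Let $E$ be the part of the ball where $-2ah\le\Gamma_{\theta_0}\le-ah$. Since $\nabla_x\Gamma_{\theta_0}(x_0)\ne0$, we have $|E|\asymp h$.

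On $E$, decision 1 loses at least $ah$ under $\theta_0$, and decision 2 loses at least $ah$ under $\theta_0+hv$. Let $f$ be uniform on the union of $E$ and the cores. The two regrets of any policy then sum to at least $ch^2$.

Use the priors of Lemma 3 on the cores, and set $b=b_0$ on $E$. These baselines are admissible because $E$ is at a fixed distance from the cores. The cores contribute at most $Ch^2/\varepsilon_n^2$ to the squared Hellinger distance. The set $E$ contributes at most $Cn|E|h^2\le Cnh^3$.

Taking $h=c\min\{\varepsilon_n,n^{-1/3}\}$ and applying Le Cam's inequality proves the lower bound. Finally, $\varepsilon_n^2\le n^{-2/3}$ holds exactly when $s\ge m/(3N+N_*)$. ∎

### A.5 Hard-truth lower bound proof

Use a grid of side $L'\asymp n^{-2/(m+4s)}$, and keep the cubes that lie within one cell of the partition. Form cores as in A.3, let $f$ be uniform on them, and put $\delta=c_\delta L'^s$.

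Under the first hypothesis, the weights equal their reference values. The baseline is $b_0\pm\delta$ on the cores in cell 1, with independent fair signs, and is $b_0$ on the other cores.

Let $p_d=\sigma(b_0+\beta_1^\top z_d)$ and $\bar p_d=\frac12\sum_\pm\sigma(b_0\pm\delta+\beta_1^\top z_d)$. By affine independence, there is a unique pair $(b',\beta')$ with $\bar p_d=\sigma(b'+\beta'^\top z_d)$ for all $d$. Taylor expansion gives
$$
b'-b_0+(\beta'-\beta_1)^\top z_d=\delta^2(\tfrac12-p_d)+O(\delta^4).
$$
The $p_d$ are not all equal, because $\beta_1\ne0$. Hence $|b'-b_0|\le C\delta^2$ and $|\beta'-\beta_1|\asymp\delta^2$.

The second hypothesis uses weight $\beta'$ in cell 1 and baseline $b'$ on its cores, and is unchanged elsewhere. All these baselines extend admissibly, as in A.3.

In a core with $M$ records, the two mixture likelihoods agree if $M\le1$. Otherwise, each is within $CM^22^M\delta^2$ of the likelihood at $(b_0,\beta_1)$. The Poisson mean is at most $CnL'^m\le C$, so the squared Hellinger distance per core is at most $C(nL'^m)^2\delta^4$.

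The total is at most $Cn^2L'^m\delta^4\le Cc_\delta^4$, which is small for small $c_\delta$. Le Cam's inequality gives $\mathsf W_n\ge c\delta^4\asymp n^{-8s/(m+4s)}$. This proves Proposition 2. ∎

### A.6 Verification of the conditions

**Proof of Proposition 1.** By analyticity, the scores are distinct almost everywhere. At such a context, $\sum_dc_d(1+u_dt)^{N-2}$ vanishes identically in $t$ exactly when $\sum_dc_du_d^i=0$ for $0\le i\le N-2$. The solutions of this Vandermonde system are the multiples of $c_d=1/\prod_{e\ne d}(u_d-u_e)$.

Thus $v^\top\Psi_{\theta_0}(x,\cdot)\equiv0$ exactly when $v^\top\nabla_\theta g_{\theta_0}(x,d)$ is independent of $d$. By hypothesis and continuity, the vectors $\Psi_{\theta_0}(x,t)$ with $t>0$ span $\mathbb R^q$. Choose a basis $\Psi_{\theta_0}(x_i,t_i)$, $i\le q$, perturbing the $x_i$ if necessary so that they are distinct.

The determinant of $(\psi(x_1),\dots,\psi(x_q))$ is analytic in the coefficients of $b_0$. It is nonzero for a polynomial with $b_0(x_i)=\log t_i$, and hence for almost every polynomial. For such a $b_0$ and any $v\ne0$, the function $v^\top\psi\cdot\prod_{d<e}(u_d-u_e)$ is analytic and not identically zero. Its zero set is therefore null. ∎

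**Proof of Proposition 3.** The scores are distinct off finitely many hyperplanes. Fix $t=e^{b_0}$, put $u_d=e^{A_d+\lambda B_d}$, and regard
$$
h_d(\lambda)=\frac{(1+tu_d)^{N-2}}{\prod_{e\ne d}(u_d-u_e)}
$$
as a meromorphic function of $\lambda\in\mathbb C$.

We claim that polynomials $P_d$ with $\sum_dP_dh_d\equiv0$ must all be equal. Let lines $d$ and $e$ cross at $\lambda_{de}$. At the points $\lambda_{de}+2\pi\mathrm ik/(B_d-B_e)$, $k\in\mathbb Z$, we have $u_d=u_e$ and no other coincidence. The residue of the sum there is a nonzero multiple of $(P_d-P_e)(1+tu_d)^{N-2}$.

The values of $u_d$ at these points form a geometric sequence that is positive at $k=0$. They cannot equal $-1/t$ at two consecutive indices. Hence $P_d-P_e$ has infinitely many zeros, which proves the claim.

Let dots denote derivatives in a direction $v$. Then
$$
v^\top\nabla_\theta g(x,d)=\dot A_d+\lambda\dot B_d+\lambda(1-\lambda)\,l(x)B_d,\qquad l(x)=\dot\phi_0+\dot\phi^\top x .
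$$
Suppose $v^\top\psi$ vanishes on a set of positive volume. By analyticity, it vanishes wherever it is defined. The claim shows that $\sum_dB_dh_d\not\equiv0$. We can therefore solve for $l$ and obtain $l(x)=F(\lambda(x))$ on an open set, with $F$ meromorphic on $\mathbb C$.

Since $l$ is affine, $F(\lambda)=c_1\log\frac{\lambda}{1-\lambda}+c_2$ on an interval. The derivative of a meromorphic function has no nonzero residues, so $c_1=0$.

The claim now shows that $\dot A_d+\lambda\dot B_d+c_2\lambda(1-\lambda)B_d$ is independent of $d$. The quadratic coefficient forces $c_2=0$. Affine spanning then gives $\dot\beta_1=\dot\beta_2=0$. Thus $v=0$, and (I) holds.

For (M), each pairwise score difference is monotone in $\phi^\top x$, with derivative bounded away from zero uniformly near $\theta_0$. This gives part 1. The decision sets are slabs, which gives part 2. If no decision is always optimal, two optimal lines cross at an interior context, and no third line passes through that crossing. Their difference has nonzero derivatives in $x$ and in $\phi_0$, which gives part 3. ∎

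### A.7 Scope

The results are local minimax statements over a fixed neighborhood, and the estimator uses $s$ and the reference $(\theta_0,b_0)$. The constants depend on $N$ and on the reference. They need not stay bounded as a soft truth approaches a pooled one. We make no empirical claim about performance at practical sample sizes.

The upper bounds hold for every bounded context density, including the uniform density. The lower bounds use densities that depend on $n$ and have gaps, so they do not establish optimality for each fixed density. We do not determine the rates for $s>1$, for an unknown logging policy, or, beyond Proposition 2, when (I) fails.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

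Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Dobronyi, C., Gu, J. and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.

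Honoré, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Hu, R. and Ahn, H.-S. (2026). OTSS: Output-targeted soft segmentation for contextual decision-weight learning. arXiv:2605.00193.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *ICML*.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

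Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.
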